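\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Optimal orders of backward multistep regression methods\\ for semilinear parabolic equations with nonsmooth generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}.
We determine the best order of time discretization that backward regression methods can reach when the generator is not smooth. The forward diffusion is time-homogeneous and uniformly elliptic, and the terminal function and the generator need only be measurable in space. We construct an explicit, self-starting three-step scheme. With $N$ steps and exact conditional expectations, its nodal error is $O(N^{-1})$ for Lipschitz generators that are $\frac12$-H\"older in time, $O(N^{-3/2})$ if they are Lipschitz in time, and $O(N^{-5/2}\log^2N)$ for Bellman generators and their differences. Up to logarithms, each order rises by $\frac12$ when the generator does not depend on the gradient. Nothing is assumed about the solution or its switching surfaces. We prove that all these exponents are optimal in a class that contains the multistep, Runge--Kutta and exponential schemes. For Brownian forward processes the constants are polynomial in the dimension. On an explicit Bellman equation, the $J$-step scheme of Han, Ji and Xv has order at most $\frac54$ for every $J$.

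\section{Introduction}

This paper concerns high-order probabilistic methods for the semilinear parabolic partial differential equation (PDE)
\begin{equation}\label{PDE}
\begin{cases}
\partial_tu+\mu\cdot D_xu+\frac12\operatorname{Tr}(\sigma\sigma^\top D_x^2u)+f(t,x,u,D_xu\,\sigma)=0&\text{on }[0,T)\times\R^d,\\
u(T,\cdot)=g&\text{on }\R^d.
\end{cases}
\end{equation}
The unknown is scalar. We write $v=(y,z)\in\R^{1+d}$ for the last two arguments of the generator $f$, and $|\cdot|$ for the Euclidean norm.

In stochastic control, in games and in pricing with market frictions, $f$ is a maximum or a min--max of affine functions of $v$. It has kinks, and the solution loses smoothness on the unknown surfaces where the optimal action switches. In high dimension such equations are solved through the associated backward stochastic differential equation (BSDE), by fitting one pair of functions at each time step \cite{HPW,HJL}. Each fit is expensive, so one wants as few steps as possible.

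The convergence theory has two branches. The first allows Lipschitz generators and gives order $\frac12$, in a norm that also controls the paths between grid times \cite{Zhang,BT}. Graded meshes preserve this order for irregular $g$ \cite{GM,Turk}. For Bellman equations, the general error bounds for monotone PDE schemes are of order at most $\frac12$ \cite{BJ}, and the estimates for second-order schemes assume regularity of the solution \cite{BPR}.

The second branch assumes a smooth generator or a smooth solution. It gives order one for the Euler scheme \cite{GL} and higher orders for Runge--Kutta and multistep schemes \cite{CM,CC,Chas,ZFZ}. Han, Ji and Xv \cite{HJX} built a deep regression method on the $J$-step formula
\begin{equation}\label{HJX}
Y_i=\E_i\Big[Y_{i+1}+h\sum_{j=0}^J\alpha_jf(t_{i+j},X_{t_{i+j}},Y_{i+j},Z_{i+j})\Big],\qquad
Z_i=\sum_{j=1}^J\beta_{J,j}\E_i\big[Y_{i+j}(W_{t_{i+j}}-W_{t_i})^\top\big].
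\end{equation}
Here $h=T/N$, $\E_i$ is conditional expectation at time $t_i=ih$, and $\alpha_j$ and $h\beta_{J,j}$ are constants. They prove nodal order $J$ for this formula when $u$ has bounded Lie derivatives up to order $J+2$. Their benchmark with different borrowing and lending rates violates this hypothesis, and they leave less regular data open.

We answer the underlying question of how much order survives without smoothness. Raising $J$ does not help: on one explicit Bellman equation, \eqref{HJX} has order at most $\frac54$ for all $J$ (Proposition~\ref{saturation}). A different multistep scheme attains the following orders (Theorem~\ref{main}), and no regression scheme in the sense of Section~\ref{sec:opt} does better (Theorem~\ref{lower}). A star marks a logarithmic factor in the upper bound.
\begin{center}
\begin{tabular}{lcc}
\toprule
Generator & $f(t,x,y,z)$ & $f(t,x,y)$\\
\midrule
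Lipschitz in $v$, $\frac12$-H\"older in $t$ & $1$ & $3/2^{\,*}$\\
Lipschitz in $(t,v)$ & $3/2$ & $2^{\,*}$\\
Bellman, or a difference of two Bellman generators & $5/2^{\,*}$ & $3^{\,*}$\\
\bottomrule
\end{tabular}
\end{center}
We know of no earlier BSDE scheme with a proved order above one for these classes.

Two observations lead to the result. First, \eqref{HJX} interpolates the generator along the diffusion, which moves a distance $\sqrt h$ in one step and so sees the spatial kinks. We extrapolate the \emph{solution} in time at a \emph{fixed} state, and apply $f$ afterwards. Second, at a fixed state the solution has more time regularity than the kinks suggest. For a Bellman generator we show that, away from $T$, the function $t\mapsto f(t,x,u,D_xu\,\sigma)$ has a derivative of bounded variation, uniformly in $x$. Duhamel's formula then gives $D_xu\,\sigma$ half a derivative more. No information about the switching surfaces enters.

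Several ingredients are known. The scheme is a relative of the exponential multistep methods \cite{HO}, which were combined with graded meshes for smooth nonlinearities in \cite{LM}. Its random evaluation time and weights are those used in \cite{HJK}. Random times also give order $\frac32$ for Lipschitz ordinary differential equations \cite{KW}, but there the gain comes from cancellation, whereas here it comes from parabolic smoothing. Comparing a solution with its time dilations is the parameter trick of \cite{Ang}. The passage from a one-sided bound on second differences to an $L^1$ bound is familiar from first-order Hamilton--Jacobi equations \cite{LT}. The lower bound uses the fooling-function method \cite{Novak}.

Section 2 collects the assumptions and tools. Section 3 defines the scheme and proves the upper and lower bounds. Section 4 treats two examples analytically, and Section 5 concludes. The Appendix accounts for regression errors.

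\section{Preliminaries}

\subsection{Probabilistic representation}

Let $W$ be a $d$-dimensional Brownian motion and consider
\begin{equation}\label{FBSDE}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\quad X_0=x_0,\qquad
-dY_t=f(t,X_t,Y_t,Z_t)\,dt-Z_t\,dW_t,\quad Y_T=g(X_T).
\end{equation}

\noindent\textbf{Assumption 1.} The coefficients $\mu,\sigma$ are bounded and Lipschitz, and $\sigma\sigma^\top$ is uniformly positive definite.

\medskip
\noindent\textbf{Assumption 2.} The functions $f,g$ are Borel. For some $L\ge1$ we have $|g|\le L$, and condition (F$_r$) holds for some $r\in(0,1]\cup\{2\}$.
\begin{description}
\item[(F$_r$), $0<r\le1$.] $|f(t,x,0)|\le L$ and
$|f(t,x,v)-f(t',x,v')|\le L|v-v'|+L(1+|v|)|t-t'|^r$.
\item[(F$_2$).] $f=f^+-f^-$, where $f^\pm(t,x,v)=\sup_{a\in\mathbb N}\{c_a^\pm(t,x)\cdot v+\ell_a^\pm(t,x)\}$. The coefficients $c_a^\pm,\ell_a^\pm$ are Borel and $C^2$ in $t$. They and their first two time derivatives are bounded by $L$.
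\end{description}
Under (F$_2$), both $f^+$ and $f^-$ satisfy (F$_1$). Bellman generators are the case $f^-=0$. The identity $\min_b\varphi_b=\sum_b\varphi_b-\max_b\sum_{b'\ne b}\varphi_{b'}$ shows that (F$_2$) also covers Isaacs generators in which the outer player has finitely many actions.

Let $P_s$ and $p_s(x,x')$ be the semigroup and the transition density of $X$. Put
\[
k_s(x,x')=\big(p_s(x,x'),\,D_xp_s(x,x')\sigma(x)\big)\in\R^{1+d},\qquad K_s\varphi(x)=\int k_s(x,x')\varphi(x')\,dx'.
\]
Under Assumption 1, $|\partial_s^aD_x^bp_s|\le c\,s^{-(d+2a+b)/2}e^{-|x-x'|^2/(cs)}$ for $2a+b\le2$ and $s\le T$ \cite[Chapter IV, \S13]{LSU}. We have $K_{s+s'}=K_sP_{s'}$, so $\partial_s^jK_s=K_{s'}(\partial_sP_{s'})^j$ with $s'=s/(j+1)$. Hence there are $A_0,A\ge1$ such that, for $0<s\le T$, $x\in\R^d$ and $0\le j\le3$,
\begin{gather}
\|K_s\varphi\|_\infty\le A_0s^{-1/2}\|\varphi\|_\infty,\label{K0}\\
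\int|\partial_s^jk_s(x,x')|\,dx'\le As^{-j-1/2},\qquad \int|\partial_s^jp_s(x,x')|\,dx'\le As^{-j}.\label{K1}
\end{gather}
If $X=x_0+\sigma W$ with a constant invertible $\sigma$, then $\int|k_s|\,dx'\le1+\sqrt{d/s}$ and $\int|\partial_sp_s|\,dx'\le\sqrt d/s$. In that case one can take $A_0=1+\sqrt T$ and $A=c_Td^2$.

For Borel functions on $(0,T]\times\R^d$ we write
\[
(k*\psi)(t)=\int_0^tK_s\psi(t-s)\,ds,\qquad
\|\psi\|_*=\sup_{t,x}t^{1/2}|\psi(t,x)|,\qquad
\|\psi\|_1=\sup_x\int_0^T|\psi(t,x)|\,dt,
\]
and we use $*$ in the same way for other kernels. Note that $\|\psi\|_1\le2\sqrt T\|\psi\|_*$, and that in $\|\cdot\|_1$ the supremum stands outside the integral.

By \eqref{K0} and Picard iteration, there is a unique $U=(U^y,U^z)$ with $\|U\|_*<\infty$ and
\begin{equation}\label{mild}
U(t)=K_tg+(k*F)(t),\qquad F(t,x)=f(T-t,x,U(t,x)).
\end{equation}
The mild solution of \eqref{PDE} is $u(t,x)=U^y(T-t,x)$. It\^o's formula for $P_{s-t}\varphi(X_t)$ and the stochastic Fubini theorem show, as usual, that $(Y_t,Z_t)=U(T-t,X_t)$ solves \eqref{FBSDE}. We always use this version of $Z$.

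\subsection{Two standard inequalities}

Let $\cI e(t)=\int_0^t(t-s)^{-1/2}e(s)\,ds$, so that $\cI^2e(t)=\pi\int_0^te$. The singular Gronwall lemma \cite[Lemma 7.1.1]{Henry} states that if $e,e_0\ge0$ are integrable and $e\le e_0+c\,\cI e$, then
\begin{equation}\label{gronwall}
e\le e_0+c'\,\cI e_0,\qquad c'=c'(c,T).
\end{equation}

Let $\varphi$ be real and continuous on a compact interval $H$. Write $\omega_p(\eps)$ for the $L^p$ norm of its third difference with step $\eps$, taken over the points whose stencil lies in $H$. Whitney's theorem \cite[Chapter 6, \S\S4--5]{DL} bounds the error of best approximation by quadratic polynomials by $c\sup_\eps\omega_\infty(\eps)$ in $L^\infty(H)$, and by $c|H|^{-1}\int_0^{|H|/3}\omega_1$ in $L^1(H)$. It follows that
\begin{equation}\label{whitney}
\inf_{\deg q\le2}\ \sup_H|\varphi-q|\le c\min\Big\{\sup_{\eps\le|H|/3}\omega_\infty(\eps),\ \int_0^{|H|/3}\omega_1(\eps)\,\frac{d\eps}{\eps^2}\Big\}.
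\end{equation}
To obtain the second bound, fix $a\in H$ and take successive halves $H=H_0\supset H_1\supset\cdots$ containing $a$, with best $L^1$ approximants $q_n$. Equivalence of norms on quadratics gives $|q_{n+1}(a)-q_n(a)|\le c|H_n|^{-2}\int_0^{|H_n|/3}\omega_1$. Since $q_n(a)\to\varphi(a)$ by continuity, summing over $n$ bounds $|\varphi(a)-q_0(a)|$ as claimed.

\section{The extrapolated multistep method}

\subsection{The scheme and its regression targets}

Fix $N\ge4$ and put $t_i=T-T(1-i/N)^6$ and $h_i=t_{i+1}-t_i$. The scheme computes functions $\cY_i:\R^d\to\R$ and $\cZ_i:\R^d\to\R^d$, starting from $\cY_N=g$.

For $i\le N-4$ and each $x$, let $Q_i(t,x)$ be the quadratic polynomial in $\log(T-t)$ that equals $(\cY_{i+j},\cZ_{i+j})(x)$ at $t=t_{i+j}$ for $j=1,2,3$. For $i\ge N-3$ put $Q_i=0$. With $X^x$ the diffusion started at $x$, define for $i=N-1,\dots,0$
\begin{equation}\label{scheme}
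\cY_i(x)=\E\Big[\cY_{i+1}(X^x_{h_i})+\int_0^{h_i}f\big(t_i+s,X^x_s,Q_i(t_i+s,X^x_s)\big)\,ds\Big],\qquad
\cZ_i=D_x\cY_i\,\sigma .
\end{equation}
The scheme is explicit and needs no starting values.

When $X=x_0+\sigma W$, each sample costs one evaluation of $f$. Draw independent $\eta\sim\mathcal N(0,I_d)$ and $\upsilon$ uniform on $(0,1)$. Put
\[
t'=t_i+h_i\upsilon^2,\quad x'=x+\upsilon\sqrt{h_i}\,\sigma\eta,\quad x''=x+\sqrt{h_i}\,\sigma\eta,\quad G=f(t',x',Q_i(t',x')).
\]
Gaussian integration by parts gives
\begin{equation}\label{targets}
\cY_i(x)=\E\big[\cY_{i+1}(x'')+2h_i\upsilon G\big],\qquad
\cZ_i(x)=\E\Big[\Big(\frac{\cY_{i+1}(x'')-\cY_{i+1}(x)}{\sqrt{h_i}}+2\sqrt{h_i}\,G\Big)\eta^\top\Big].
\end{equation}
These square-integrable targets can replace those of \eqref{HJX} in a least-squares or neural-network fit. Appendix~A bounds the effect of the fitting errors.

\subsection{Error analysis}

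We suppose that Assumptions 1 and 2 hold. The letter $C$ denotes constants that depend only on $A_0,A,L,T,r$ and grow at most polynomially in $A$. This convention is consistent because the constant $c$ in each use of \eqref{gronwall} will be independent of $A$.

In this subsection $t$ is the time to maturity, as in \eqref{mild}. For $0<\eps\le3$ put
\[
\lambda=e^{-\eps},\qquad S\psi(t,x)=\psi(\lambda t,x),\qquad\Delta\psi=S\psi-\psi .
\]
Thus $\Delta$ is a difference of step $\eps$ in $\log t$. Define kernels $k^{(0)}=k$ and $k^{(j+1)}_s=\eps^{-1}(\lambda k^{(j)}_{\lambda s}-k^{(j)}_s)$. By \eqref{K1}, for $j\le2$,
\begin{equation}\label{Kj}
\int|k^{(j)}_s|\,dx'\le Cs^{-1/2},\qquad\int|\partial_sk^{(j)}_s|\,dx'\le Cs^{-3/2}.
\end{equation}
For the first component of $k^{(j)}$ these bounds improve to $C$ and $Cs^{-1}$. Likewise, for $j\le3$, the functions $Kg:t\mapsto K_tg$ and $Pg:t\mapsto P_tg$ satisfy
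\begin{equation}\label{Kg}
\|\Delta^j(Kg)\|_*+\|\Delta^j(Pg)\|_\infty\le C\eps^j.
\end{equation}
Substituting $s\mapsto\lambda s$ in the convolution in \eqref{mild} gives
\begin{align}
\Delta U&=\Delta(Kg)+k*\Delta F+\eps\,k^{(1)}*SF,\label{D1}\\
\Delta^2U&=\Delta^2(Kg)+k*\Delta^2F+2\eps\,k^{(1)}*S\Delta F+\eps^2k^{(2)}*S^2F.\label{D2}
\end{align}
The case $r=2$ of the first lemma is the central estimate.

\begin{lemma}\label{regF}
For $0<\eps\le3$,
\[
\|U\|_*+\|F\|_*\le C,\qquad\|\Delta U\|_*+\|\Delta F\|_*\le C\eps^{\min(r,1)},\qquad\|\Delta^2F\|_1\le C\eps^r .
\]
\end{lemma}

\begin{proof}
\emph{Step 1. First differences.} The first bound follows from \eqref{mild}, \eqref{K0} and \eqref{gronwall}. Assumption 2 then gives $|\Delta F|\le2L|\Delta U|+C\eps^{\min(r,1)}t^{-1/2}$. By \eqref{D1}, the function $e(t)=\|\Delta U(t)\|_\infty$ satisfies
\[
e\le C\eps^{\min(r,1)}t^{-1/2}+2LA_0\,\cI e .
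\]
Now \eqref{gronwall} gives the second bound, which implies the third if $r\le1$.

\emph{Step 2. A one-sided bound.} Let $r=2$ and $F^\pm(t,x)=f^\pm(T-t,x,U(t,x))$. Then $F^\pm=\sup_a(c_a\cdot U+\ell_a)$, where we drop the signs and the time reversal from the coefficients. Choosing $a$ nearly optimal at the middle time $\lambda t$ gives
\[
\Delta^2F^\pm\ge\inf_a\big\{c_a\cdot\Delta^2U+2\Delta c_a\cdot S\Delta U+\Delta^2c_a\cdot S^2U+\Delta^2\ell_a\big\}\ge-L|\Delta^2U|-C\eps^2t^{-1/2}.
\]
For any $\psi$ and any fixed $x$,
\[
\Big|\int_0^T\Delta\psi\,dt\Big|=\Big|\lambda^{-1}\int_0^{\lambda T}\psi\,dt-\int_0^T\psi\,dt\Big|\le C\eps\|\psi\|_* .
\]
Apply this to $\psi=\Delta F^\pm$, for which $\|\psi\|_*\le C\eps$ by Step 1. Since $|w|=w+2\max(-w,0)$ for real $w$, the last two displays yield
\begin{equation}\label{onesided}
\|\Delta^2F\|_1\le\|\Delta^2F^+\|_1+\|\Delta^2F^-\|_1\le C\eps^2+4L\|\Delta^2U\|_1 .
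\end{equation}

\emph{Step 3. Absorption.} By \eqref{Kj}, \eqref{Kg} and \eqref{D2}, $\|\Delta^2U\|_1\le C\eps^2+\|k*\Delta^2F\|_1$. Let $s_0=\min\{T,(16LA)^{-2}\}$. Take a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. Put $\bar k_s=\chi(s/s_0)k_s$, with $\bar k_s=0$ for $s\le0$. Integrating first in $t$, at fixed $s$ and $x'$, we find
\[
\|(k-\bar k)*\Delta^2F\|_1\le\|\Delta^2F\|_1\,\sup_x\int_0^{s_0}\!\!\int|k_s(x,x')|\,dx'ds\le\frac1{8L}\|\Delta^2F\|_1 .
\]
The map $s\mapsto\bar k_s(x,\cdot)\in L^1$ is bounded by $C$ and $C$-Lipschitz on $(-\infty,T]$. Hence
\[
|(\bar k*\Delta\psi)(t,x)|=\Big|\int_0^t\!\!\int\big(\lambda^{-1}\bar k_{t-s/\lambda}-\bar k_{t-s}\big)(x,x')\,\psi(s,x')\,dx'ds\Big|\le C\eps\|\psi\|_* .
\]
With $\psi=\Delta F$ this is at most $C\eps^2$. Inserting these bounds into \eqref{onesided} gives $\|\Delta^2F\|_1\le C\eps^2+\frac12\|\Delta^2F\|_1$. The norm is finite by Step 1, so the claim follows.
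\end{proof}

\begin{lemma}\label{regU}
Let $0<\eps\le3$. If $r\le1$, then $\|\Delta^3U\|_*\le C\eps^{r+1/2}$. For every admissible $r$, all $x$ and all $0<b\le T$,
\begin{equation}\label{third}
\int_0^b|\Delta^3U(t,x)|\,dt\le C\sqrt b\,\eps^{r+1/2},\qquad
\int_0^b|\Delta^3U^y(t,x)|\,dt\le Cb\,\eps^{r+1}\log\frac{9T}{b\eps}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{D2} and Lemma~\ref{regF},
\[
\Delta^3U=\Delta^3(Kg)+\sum_{j=0}^2\Delta(k^{(j)}*\psi_j),\qquad\|\psi_j\|_1\le C\eps^r,
\]
and $\|\psi_j\|_*\le C\eps^r$ if $r\le1$. The first term obeys all three claims by \eqref{Kg}. Fix $j$ and write $\tilde k=k^{(j)}$, extended by zero to $s\le0$, and $\psi=\psi_j$. Then
\begin{equation}\label{diffconv}
\Delta(\tilde k*\psi)(t,x)=\int_0^T\!\!\int(\tilde k_{\lambda t-s}-\tilde k_{t-s})(x,x')\,\psi(s,x')\,dx'ds .
\end{equation}
By \eqref{Kj}, its modulus is at most $C\|\psi\|_*$ times
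\[
\int_0^{\lambda t}\big[(\lambda t-s)^{-1/2}-(t-s)^{-1/2}\big]\frac{ds}{\sqrt s}+\int_{\lambda t}^t\frac{ds}{\sqrt{s(t-s)}}=2\int_{\lambda t}^t\frac{ds}{\sqrt{s(t-s)}}\le C\sqrt\eps .
\]
This proves the first claim.

Next put $\delta=(1-\lambda)b\in[b\eps/4,b\eps]$. For $t\le b$ the two time arguments in \eqref{diffconv} differ by at most $\delta$. Treating $t-s\le2\delta$ and $t-s>2\delta$ separately, we get, for each $(x,x')$,
\[
\int_0^b|\tilde k_{\lambda t-s}-\tilde k_{t-s}|\,dt\le(1+\lambda^{-1})\int_0^{\min(2\delta,T)}|\tilde k_{s'}|\,ds'+\delta\int_\delta^T|\partial_{s'}\tilde k_{s'}|\,ds' .
\]
The right side does not depend on $s$. Its integral over $x'$ is at most $C\sqrt\delta$, and at most $C\delta\log(eT/\delta)$ for the first component. Integrating in \eqref{diffconv} in the order $t$, $s$, $x'$ gives \eqref{third}.
\end{proof}

We now turn to the mesh. Put $\theta_j=T(j/N)^6$ and $I_j=(\theta_j,\theta_{j+1}]$. The lengths $|I_j|$ increase, and consecutive lengths have bounded ratios. For a function $V$ known at the nodes, let $\Pi V=0$ on $I_0\cup I_1\cup I_2$. On $I_j$ with $j\ge3$, let $\Pi V$ be the quadratic polynomial in $\log t$ that agrees with $V$ at $\theta_{j-2},\theta_{j-1},\theta_j$.

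Call a Borel function $\psi\ge0$ an \emph{envelope} if $t^{1/2}\psi(t,x)$ is bounded and is constant in $t$ on each $I_j$. Let $\rho$ and $\rho^y$ be the smallest envelopes above $|U-\Pi U|$ and $|U^y-\Pi U^y|$.

\begin{lemma}\label{consistency}
If $r\le1$, then $\rho\le CN^{-r-1/2}t^{-3/4}$. If $r=2$, then $\|\rho\|_1\le CN^{-5/2}$. In all cases $\|\rho^y\|_1\le CN^{-r-1}\log N$.
\end{lemma}

\begin{proof}
On the first three intervals we have $|U|\le Ct^{-1/2}$ and $|U^y|\le C$. These intervals contribute at most $CN^{-3}$ to $\|\rho\|_1$ and $CN^{-6}$ to $\|\rho^y\|_1$.

For $j\ge3$ let $H_j=[\log\theta_{j-2},\log\theta_{j+1}]$, whose length is at most $\min(9,C/j)$. The operator $\Pi$ has bounded weights and reproduces quadratics in $\log t$. Hence $\sup_{I_j}|U-\Pi U|(\cdot,x)$ is at most $C$ times the right side of \eqref{whitney} on $H_j$. Here we apply \eqref{whitney} to the scalar product of $U$ with an arbitrary unit vector, so no factor depending on $d$ appears.

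If $r\le1$, Lemma~\ref{regU} gives $\rho\le Ct^{-1/2}(j+1)^{-r-1/2}$ on every $I_j$. Since $j+1\ge N(t/T)^{1/6}$ there, the first claim follows.

For the other claims, group the indices $3\le j<N$ into blocks $m\le j<2m$, with $m=3,6,12,\dots$. Put $b=T\min\{1,(2m/N)^6\}$. Within a block, $|I_j|\le Cb/m$, and the intervals $[\theta_{j-2},\theta_{j+1}]$ lie in $[b/C,b]$ with bounded overlap. So, for each $x$,
\[
\sum_{j\text{ in the block}}\int_{I_j}\rho\,dt\le\frac Cm\int_0^{\min(3,C/m)}\Big(\int_0^b|\Delta^3U|\,dt\Big)\frac{d\eps}{\eps^2}.
\]
For $r=2$, \eqref{third} bounds this by $C\sqrt b\,m^{-5/2}\le CN^{-3}m^{1/2}$. The same calculation for $\rho^y$ gives $Cb\,m^{-r-1}\log N\le CN^{-6}m^{5-r}\log N$. It remains to sum these geometric series over $m\le N$.
\end{proof}

We need one property of the mesh. Let $\psi$ be an envelope and $m_l=\int_{I_l}\psi\,dt$. For $j\ge1$ and each $x$, with absolute constants,
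\begin{equation}\label{mesh}
\cI\psi(\theta_j)\le C\sum_{l<j}\frac{m_l}{\sqrt{\theta_j-\theta_l}}\le C\,\cI\psi(t),\qquad \theta_j\le t\le\min(\theta_{j+3},T).
\end{equation}
For the first inequality, use $\theta_j-s\ge(\theta_j-\theta_l)(\theta_{l+1}-s)/|I_l|$ on $I_l$ and integrate against $s^{-1/2}$. For the second, use $t-\theta_l\le C(\theta_j-\theta_l)$.

The error caused by a perturbation $\phi$ of the source term is measured by the seminorm
\[
\cN(\phi)=\max_{1\le j\le N}\|(p*\phi)(\theta_j)\|_\infty+\Big(\sum_{j=1}^N|I_{j-1}|\,\E\big|(k*\phi)(\theta_j,X_{T-\theta_j})\big|^2\Big)^{1/2}.
\]

\begin{lemma}\label{stability}
Let $B$ be a Borel function with values in $\R^{1+d}$ and $|B|\le2L$, and put $\cM\phi=B\cdot\Pi(k*\phi)$. Suppose that $\|\phi\|_*<\infty$ and $\phi=\phi_0+\cM\phi$, where $|\phi_0|\le\psi_0$ for an envelope $\psi_0$.
\begin{description}
\item[(a)] If $\psi_0\le at^{-3/4}$, then $\cN(\phi)\le Ca$.
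\item[(b)] In all cases, $\cN(\phi)\le C\|\psi_0\|_1\log^2N$.
\end{description}
\end{lemma}

\begin{proof}
(a) Let $e(t)$ be the smallest envelope above $|\phi|$ that does not depend on $x$. By \eqref{K0}, $|(k*\phi)(\theta_j)|\le A_0\cI e(\theta_j)$. By \eqref{mesh}, $e\le at^{-3/4}+c\,\cI e$, where $c$ is an absolute multiple of $LA_0$. Thus $e\le Cat^{-3/4}$ by \eqref{gronwall}. It follows that $|p*\phi|\le Ca$ and $|k*\phi|\le Cat^{-1/4}$. Finally, $\sum_j|I_{j-1}|\theta_j^{-1/2}\le2\sqrt T$.

(b) \emph{Step 1. Separating space and time.} Let $\tau=\theta_1/2$ and
\[
\kappa(x,x')=\sup_{\tau\le s\le T}\big(p_s+s^{1/2}|k_s|\big)(x,x')+2\int_0^\tau\big(\tau^{-1}p_s+\tau^{-1/2}|k_s|\big)(x,x')\,ds .
\]
Bound the supremum by the value at $\tau$ plus the variation in $s$. Then \eqref{K1} gives
\begin{equation}\label{kappa}
\sup_x\int\kappa(x,x')\,dx'\le C\log N .
\end{equation}
We also write $\kappa$ for the integral operator with this kernel. It commutes with $\cI$. An envelope varies by a factor of at most $\sqrt2$ on $[\theta_j-\tau,\theta_j]$. Hence, whenever $|\varphi|\le\psi$ for an envelope $\psi$,
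\begin{equation}\label{dom}
|(k*\varphi)(\theta_j)|\le\kappa\,\cI\psi(\theta_j),\qquad|(p*\varphi)(\theta_j)|\le\kappa\int_0^T\psi\,dt .
\end{equation}

\emph{Step 2. The term $\phi_0$.} Write $a=\|\psi_0\|_1$. By \eqref{dom}, $|(p*\phi_0)(\theta_j)|\le Ca\log N$. For each $l$,
\[
\sum_{j>l}\frac{|I_{j-1}|}{\theta_j-\theta_l}\le1+\log\frac T{|I_l|}\le C\log N .
\]
Combining this with \eqref{dom}, the first inequality in \eqref{mesh} and Minkowski's inequality, we get
\[
\sup_x\sum_j|I_{j-1}|\,|(k*\phi_0)(\theta_j,x)|^2\le Ca^2\log^3N .
\]
For $j<N$ the density of $X_{T-\theta_j}$ is at most $\kappa(x_0,\cdot)$, and for $j=N$ this variable equals $x_0$. So \eqref{kappa} gives $\cN(\phi_0)\le Ca\log^2N$.

\emph{Step 3. The remaining terms.} Put $\phi_1=\cM\phi_0$ and $\phi_2=\phi-\phi_0-\phi_1$. By \eqref{dom} and \eqref{mesh}, for $j\ge3$,
\[
\sup_{I_j}|\phi_1(\cdot,x)|\le C\inf_{I_j}\kappa\,\cI\psi_0(\cdot,x),
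\]
and $\phi_1$ vanishes on the first three intervals. So $|\phi_1|$ lies below an envelope $\psi_1\le C\kappa\,\cI\psi_0$. A second use of \eqref{dom} gives
\[
|(k*\phi_1)(\theta_j)|\le C\kappa^2\,\cI^2\psi_0(\theta_j)\le C\pi\,\kappa^2\!\int_0^T\psi_0\,dt\le Ca\log^2N .
\]
Thus both $\cN(\phi_1)$ and $\|\cM\phi_1\|_\infty$ are at most $Ca\log^2N$. Since $\phi_2=\cM\phi_1+\cM\phi_2$, part (a), with the envelope $Ca(\log N)^2t^{-1/2}$, gives the same bound for $\cN(\phi_2)$.
\end{proof}

\begin{theorem}\label{main}
Under Assumptions 1 and 2, the error
\[
\mathcal E_N=\max_{0\le i\le N}\|u(t_i,\cdot)-\cY_i\|_\infty+\Big(\sum_{i=0}^{N-1}h_i\,\E|Z_{t_i}-\cZ_i(X_{t_i})|^2\Big)^{1/2}
\]
of the scheme \eqref{scheme} satisfies, for all $N\ge4$,
\[
\mathcal E_N\le\begin{cases}
CN^{-r-1/2}&\text{if }0<r\le1,\\
CN^{-5/2}\log^2N&\text{if }r=2,\\
CN^{-r-1}\log^3N&\text{for every admissible $r$, if $f$ does not depend on $z$.}
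\end{cases}
\]
If $X=x_0+\sigma W$, then $C$ is at most polynomial in $d$ for fixed $L,T,r$.
\end{theorem}

\begin{proof}
Put $\widehat U(\theta_j)=(\cY_{N-j},\cZ_{N-j})$ for $j\ge1$, and $\widehat F(t,x)=f(T-t,x,\Pi\widehat U(t,x))$. Both are bounded, by induction on $j$. Iterating \eqref{scheme} with $K_sP_{s'}=K_{s+s'}$ gives $\widehat U(\theta_j)=K_{\theta_j}g+(k*\widehat F)(\theta_j)$. Therefore $\widehat U-U=k*\phi$ at the nodes, where $\phi=\widehat F-F$, and so $\mathcal E_N\le\cN(\phi)$.

Let $D=\Pi\widehat U-U$, so that $|\phi|\le2L|D|$. Put $B=\phi D/|D|^2$, with $B=0$ where $D=0$. Then $|B|\le2L$ and
\[
\phi=B\cdot D=B\cdot(\Pi U-U)+\cM\phi .
\]
Apply Lemma~\ref{stability} with $\psi_0=2L\rho$, using part (a) if $r\le1$ and part (b) if $r=2$. Lemma~\ref{consistency} gives the first two bounds.

If $f$ does not depend on $z$, define $B$ from the first component of $D$ alone. Then part (b) applies with $\psi_0=2L\rho^y$ and gives the third bound. The last assertion follows from $A_0=1+\sqrt T$ and $A=c_Td^2$.
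\end{proof}

\begin{remark}\label{growth}
The rates persist if $|g|\le Lw$ with $w(x)=e^{|x|}$, provided the first term of $\mathcal E_N$ is replaced by $\max_i\|(u(t_i,\cdot)-\cY_i)/w\|_\infty$. Indeed, $U/w$ solves \eqref{mild} with the kernel $k_s(x,x')w(x')/w(x)$ and the generator $f(t,x,w(x)v)/w(x)$. This kernel satisfies \eqref{K0} and \eqref{K1} by the Gaussian bounds, and this generator satisfies (F$_r$). All pointwise estimates above therefore apply. To take expectations, use $\sup_t\E\,w(X_t)^2<\infty$ and \eqref{kappa} with the weight $w^2$. We make no claim here about the dependence on $d$.
\end{remark}

\subsection{Optimality of the orders}\label{sec:opt}

A lower bound in the case $d=1$, $X=x_0+W$ suffices. A \emph{regression scheme of size $n$} defines functions $V=(V_1,\dots,V_n)$ on $\R$ as the unique solution of
\begin{equation}\label{class}
V_l(x)=\E\Big[\Phi_l\big((V,g)(x+\cdot)\big)+\gamma_l\,f\Big(\tau_l,\,x+\xi_l,\,\Psi_l\big((V,g)(x+\cdot)\big)\Big)\Big],\qquad1\le l\le n,
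\end{equation}
and returns $V_n(x_0)$ as its value for $u(0,x_0)$. The weight $\gamma_l$ is integrable, $\tau_l\in[0,T]$ is a time and $\xi_l$ is a displacement. The functionals $\Phi_l$ and $\Psi_l$, with values in $\R$ and $\R^2$, may be nonlinear but vanish at zero. All five objects may be random, with a joint law that does not depend on $x$, $f$ or $g$.

A finite sum of generator terms has the form \eqref{class}, since one term can be selected at random. The class thus contains explicit and implicit multistep, Runge--Kutta, exponential and Galerkin-in-time schemes on arbitrary deterministic meshes, together with their starting procedures. By \eqref{targets}, the scheme \eqref{scheme} has size $2N$. The class does not contain methods that nest calls of $f$ inside one expectation, such as \cite{HJK}, or that learn unrestricted functions of $(t,x)$.

\begin{theorem}\label{lower}
Let $r\in(0,1]\cup\{2\}$. There is $c=c(r,T)>0$ with the following property. For every regression scheme of size $n$ there is a generator satisfying \textup{(F$_r$)} with $L=1$ such that, for $g=0$,
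\[
|u(0,x_0)-V_n(x_0)|\ge c\,n^{-r-1/2}.
\]
There is also such a generator, independent of $z$, for which the error is at least $c\,n^{-r-1}$. If $r\ge\frac12$, both generators are $1$-Lipschitz in $x$.
\end{theorem}

\begin{proof}
\emph{Step 1. A source that the scheme cannot see.} Divide $[T/2,T]$ into $4n$ intervals $[s_j,s_j+\delta]$, where $\delta=T/(8n)$. Fix a nonzero $\chi\in C_c^\infty(0,1)$. For $\zeta\in[-1,1]^{4n}$ put
\[
w(t,x)=c_0\,\delta^{r+1}\sum_j\zeta_j\,\chi\Big(\frac{t-s_j}\delta\Big)\cos\frac x{\sqrt\delta},\qquad
\ell=-\partial_tw-\tfrac12\partial_x^2w=:a(t)\cos\frac x{\sqrt\delta}.
\]
For $m\le2$, the $m$th derivative of $a$ is bounded by a fixed multiple of $c_0\delta^{r-m}$. So for a small $c_0=c_0(r,T)$ the generators $|z|+\ell(t,x)$ and $|y|+\ell(t,x)$ have the stated regularity.

The conditions
\[
\E\big[\gamma_l\,a(\tau_l)\,e^{\mathrm i\xi_l/\sqrt\delta}\big]=0,\qquad1\le l\le n,
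\]
are $2n$ real homogeneous linear equations in $\zeta$. Choose an extreme point of their solution set in the cube. At least $2n$ of its coordinates equal $\pm1$. For this $\zeta$ and either generator, $V=0$ solves \eqref{class}, so the scheme returns $0$.

\emph{Step 2. The true value.} Take $f=|z|+\ell$. Since $w(T)=0$,
\begin{equation}\label{lowerduhamel}
u(t)=w(t)+\int_t^TP_{s-t}|\partial_xu(s)|\,ds .
\end{equation}
By uniqueness $u$ has period $2\pi\sqrt\delta$ in $x$. Let $\langle\varphi\rangle$ be the mean of $|\varphi|$ over one period. We have $\langle\partial_xP_s\varphi\rangle\le s^{-1/2}\langle\varphi\rangle$. Differentiating \eqref{lowerduhamel} in $x$ and integrating in $t$ gives
\[
(1+2\sqrt T)\int_{T/2}^T\langle\partial_xu(s)\rangle\,ds\ge\int_{T/2}^T\langle\partial_xw(t)\rangle\,dt\ge c\,\delta^{r+1/2}.
\]
For $s\in[T/2,T]$, the density of $X_s$ is at least $c/\sqrt T$ on an interval of length $4\pi\sqrt T$, and whole periods cover at least half of that interval. Hence $P_s|\varphi|(x_0)\ge c\langle\varphi\rangle$. Since $w(0)=0$, \eqref{lowerduhamel} gives $u(0,x_0)\ge c\,\delta^{r+1/2}$.

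For $f=|y|+\ell$, equation \eqref{lowerduhamel} holds with $|u|$ in place of $|\partial_xu|$. Then $(1+T)\int_{T/2}^T\langle u\rangle\ge\int_{T/2}^T\langle w\rangle\ge c\,\delta^{r+1}$, and we conclude in the same way.
\end{proof}

\section{Examples}

\textbf{Example 1.} The model with lending rate $R_1$ and borrowing rate $R_2$ is Example 2 of \cite{HJX}. In logarithmic prices its forward coefficients are constant, with scalar volatility $\bar\sigma$, and its payoff is bounded by a multiple of $e^{|x|}$. With $\bar\mu$ the asset drift, the generator is
\[
f(y,z)=\max_{R\in\{R_1,R_2\}}\Big\{-Ry+\frac{R-\bar\mu}{\bar\sigma}\sum_{l=1}^dz_l\Big\},
\]
which satisfies (F$_2$). By Theorem~\ref{main} and Remark~\ref{growth}, the scheme \eqref{scheme} has nodal $L^2$ error $O(N^{-5/2}\log^2N)$ in every dimension.

\medskip
\noindent\textbf{Example 2.} Let $d=1$, $X=x_0+W$ and $f=|z|$. Let $g$ be even and $2\pi$-periodic, with $g(x)=\frac12e^x(\cos x-\sin x)$ on $[0,\pi]$. On that interval $g'=-e^x\sin x$. So $g\in C^{2,1}(\R)$ and $g+\frac12g''+|g'|=0$, and the solution is
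\[
u(t,x)=e^{t-T}g(x).
\]
Theorem~\ref{main} gives the error $O(N^{-5/2}\log^2N)$ for \eqref{scheme}. The formula \eqref{HJX} reaches at most half of this order.

\begin{proposition}\label{saturation}
Fix $J\ge1$. Apply \eqref{HJX} to Example 2, with exact conditional expectations and exact starting values at the indices $i>N-J$. There is $c>0$ such that, for all $N\ge4J$,
\[
\Big(h\sum_{i=0}^{N-J}\E|Z_{t_i}-Z_i|^2\Big)^{1/2}\ge c\,N^{-5/4}.
\]
\end{proposition}

\begin{proof}
Constants here depend on $J$ and $T$. We have $(Y_i,Z_i)=(y_i,z_i)(X_{t_i})$ with $2\pi$-periodic functions that satisfy, for $i\le N-J$,
\[
y_i=P_hy_{i+1}+h\sum_{j=0}^J\alpha_jP_{jh}|z_{i+j}|,\qquad z_i=\sum_{j=1}^Jjh\beta_{J,j}\,\partial_xP_{jh}y_{i+j}.
\]
Let $e_i=z_i-\partial_xu(t_i)$ and $e_i'=|z_i|-|\partial_xu(t_i)|$. Both vanish for $i>N-J$, and $|e'_i|\le|e_i|$. For a sequence $\varphi$ of periodic functions let $[\varphi]_n^2=h\sum_{N/2\le i\le N-J}|\hat\varphi_i(n)|^2$, where the hat denotes Fourier coefficients. From
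\[
\int_0^\pi e^x\sin x\,\sin nx\,dx=\frac{2n\big((-1)^{n-1}e^\pi-1\big)}{n^4+4}
\]
we obtain $[\partial_xu]_n\ge c_1n^{-3}$ and $|\hat g(n)|\le Cn^{-4}$ for $n\ge1$. The function $|g'|$ is continuous and piecewise smooth, so its coefficients are $O(n^{-2})$.

On the $n$th mode, $P_h$ multiplies by $e^{-\vartheta}$, where $\vartheta=hn^2/2$. If $\vartheta\ge1$, then $\sqrt h\,n^{-4}\le hn^{-2}$, and the first recursion gives
\[
[y]_n\le Ch\big(n^{-2}+[e']_n\big)+C\sqrt h\,n^{-4}\le Ch\big(n^{-2}+[e']_n\big).
\]
The second recursion then gives
\[
[z]_n\le Cne^{-\vartheta}\big([y]_n+\sqrt h\,n^{-4}\big)\le C\vartheta e^{-\vartheta}\big(n^{-3}+[e']_n\big).
\]
Choose $\vartheta_0\ge1$ such that $C\vartheta e^{-\vartheta}\le\min(1,c_1/2)$ for $\vartheta\ge\vartheta_0$. For all $n\ge(2\vartheta_0/h)^{1/2}$ we get $\frac12c_1n^{-3}\le[e]_n+[e']_n$. Squaring, summing over these $n$ and using Parseval's identity yields
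\[
h\sum_{N/2\le i\le N-J}\|e_i\|^2_{L^2(0,2\pi)}\ge c\,h^{5/2}.
\]
For $t\in[T/2,T]$ the density of $X_t$ on $(0,2\pi)$ modulo $2\pi$ is bounded below, which completes the proof.
\end{proof}

\section{Conclusion}

For elliptic problems whose generator satisfies (F$_r$), the optimal order of regression schemes is $r+\frac12$, and it is $r+1$ without gradient dependence. One explicit three-step scheme attains all of these orders, in some cases up to a logarithm. In particular, the best order for Bellman equations is $\frac52$, even with a merely measurable terminal function.

The results concern the discretization of the backward equation. They use exact forward transitions, which are directly available for constant coefficients. Degenerate or time-dependent diffusion matrices are not covered, and we do not know whether the logarithms are necessary. The bound in Appendix~A propagates regression errors but does not estimate them.

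\begin{appendices}
\section{Propagation of regression errors}

Let $X=x_0+\sigma W$. Let $\nu$ be the law of $X$ at an independent exponential time of mean one, and write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Suppose that $\widetilde\cY_N=g$, and that the fitted functions $\widetilde\cY_i,\widetilde\cZ_i$ lie within $\varepsilon_i^y,\varepsilon_i^z$ in $\|\cdot\|_\nu$ of the right sides of \eqref{targets}, evaluated with the later fitted functions.

\begin{proposition}
Under Assumption 2 there is $C$, depending only on $L$ and $T$, such that
\[
\max_i\|\widetilde\cY_i-\cY_i\|_\nu+\sum_{i<N}h_i\|\widetilde\cZ_i-\cZ_i\|_\nu\le C\Sigma,\qquad\Sigma=\sum_{i<N}(\varepsilon_i^y+h_i\varepsilon_i^z).
\]
\end{proposition}

\begin{proof}
We have $\nu P_s\le e^s\nu$, and Bessel's inequality gives $|K_s\varphi|^2\le(1+s^{-1})P_s\varphi^2$. Hence $\|P_s\varphi\|_\nu+\sqrt s\,\|K_s\varphi\|_\nu\le C\|\varphi\|_\nu$.

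Use the notation of Section 3.2, with tildes for fitted quantities, and let $R_j=(R_j^y,R_j^z)$ be the fitting error at the node $\theta_j$. Then
\[
(\widetilde U-\widehat U)(\theta_j)=R_j+\sum_{1\le l<j}K_{\theta_j-\theta_l}R_l^y+\big(k*(\widetilde F-\widehat F)\big)(\theta_j).
\]
Let $d_j$ be the norm of the left side, and $a_j$ the norm of the sum of the first two terms on the right. Since $\sum_{j>l}|I_{j-1}|(\theta_j-\theta_l)^{-1/2}\le2\sqrt T$, we have $\sum_j|I_{j-1}|a_j\le C\Sigma$.

Define an envelope by $e(t)=(\theta_{j+1}/t)^{1/2}(d_{j-2}+d_{j-1}+d_j)$ on $I_j$ for $j\ge3$, and $e=0$ elsewhere. Then $\|(\widetilde F-\widehat F)(t)\|_\nu\le Ce(t)$, so $d_j\le a_j+C\,\cI e(\theta_j)$. By \eqref{mesh}, $e\le e_0+C\,\cI e$ with $\int_0^Te_0\le C\Sigma$, and \eqref{gronwall} gives $\int_0^Te\le C\Sigma$. The first component of the displayed identity now gives the bound for $\cY$. The first inequality in \eqref{mesh} gives $\sum_j|I_{j-1}|d_j\le C\Sigma$, which is the bound for $\cZ$.
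\end{proof}
\end{appendices}

\end{document}
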